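# Quantization on Regular Sets by Dissection into a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Pötzelberger's formula for the asymptotic quantization error of a distribution with a density on a regular $s$-dimensional set. The information function is convex with positive definite Hessian, and his integrability condition is assumed. The support is cut into pieces, which are mapped affinely into one cube so that every cell inside a piece almost keeps its cost. The Theorem of Zador is not used. We also determine exactly when a singular component may be allowed, and show that the existence of tangents does not suffice for this.

*AMS subject classifications.* Primary 60D05; secondary 28A75, 62H30.

*Key words and phrases.* Quantization error, Bregman divergence, rectifiable set, Theorem of Zador.

## 1 Introduction

Let $P$ be a distribution on $\mathbb R^d$ with a finite moment of some order greater than 2, and let $p$ be the density of its absolutely continuous part. The Theorem of Zador [14], [5], [7] says that

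$$\lim_{n\to\infty} n^{2/d}\inf_{|O|\le n}\int\min_{a\in O}\|x-a\|^2\,dP(x)=C(d)\Big(\int p^{d/(2+d)}\,d\mathcal L^d\Big)^{1+2/d},\tag{1}$$

where $C(d)$ is the value of the limit for the unit cube. The main theorem of Pötzelberger [13, Theorem 2] extends (1) in two directions at once. The squared distance becomes the Bregman divergence of a convex information function with positive definite Hessian, and $\mathbb R^d$ becomes a regular set of dimension $s$. His proof applies (1) to nearly flat pieces, confines the winning prototypes to neighborhoods of the pieces, and optimizes the number of prototypes given to each piece. The upper and the lower bound are derived separately.

Later work treats the two directions one at a time. For $s=d$, Bregman divergences are studied by Liu and Belkin [10] and by Boutoille and Pagès [4]. The latter adapt the proof of Graf and Luschgy [7], including its firewall lemma. For powers of the distance, rectifiable supports are studied by Hardin, Saff and Vlasiuk [8] and by Aydin [1]. Aydin reduces the problem to (1) by Kirszbraun's theorem and additivity rules for quantization coefficients. The papers [1], [4], [8] also cover other exponents, which we do not.

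Our proof compares the given problem directly with Lebesgue measure on one cube. It needs neither (1), nor an optimal allocation of prototypes, nor an extension theorem, and it gives both bounds together. It rests on three observations.

1. The cost of a small cell is almost a quadratic expression in the differences of its points. Hence we can transport cells instead of prototypes, and never have to map a point outside the support.

2. A linear map of a small piece can absorb both the Hessian and the density. The volume of the image is then almost the contribution of the piece to the integral in the limit formula.

3. At the price of a bounded number of extra cells, no cell meets two of finitely many disjoint compact pieces. The position of the pieces is therefore irrelevant, and their images can be packed into a cube.

Transforming a source into a uniform one is the companding idea of Bennett [3]; see [9] for locally quadratic losses. Gersho [6] observed that smooth companders cannot in general be optimal in dimension two or more. Ours is discontinuous. The formula behind the first observation is familiar from $k$-means clustering, and adding finitely many points to separate pieces is the idea of the firewall in [7]. Remainders are estimated with random quantizers, as in Pierce [12] and in [13, Theorem 1].

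One point in the statement of [13, Theorem 2] needs care. If its density is understood to mean that $P$ is absolutely continuous on the regular set, the theorem is contained in part 1 of Theorem 2 below. However, [13] also admits a singular component, provided that the set has a tangent $P$-almost everywhere. In that generality the statement is false (Example 1). Part 2 of Theorem 2 identifies exactly the cases in which it is true. They include all distributions that have the decomposition into bi-Lipschitz pieces used in the proof in [13] (Corollary 2). Singular Hessians, the subject of [13, Theorem 3], are not considered here.

**Notation.** Let $\Omega\subseteq\mathbb R^d$ be a convex Borel set with nonempty interior, and let $E\subseteq\Omega$ be a Borel set with $P(E)=1$. The function $f:\Omega\to\mathbb R$ is convex and continuously differentiable, and $f$ and $\|x\|$ are $P$-integrable. Put

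$$D(x,a)=f(x)-f(a)-\langle x-a,f'(a)\rangle,\qquad \Delta_n(f,P)=\inf_{O\subseteq\Omega,\ |O|\le n}\int\min_{a\in O}D(x,a)\,dP(x).$$

For a Borel set $A\subseteq E$ we write $\Delta_n(A)=\Delta_n(f,P_{|A})$. Fix $s\in\mathbb N$, and let $\underline Q(A)$ and $\overline Q(A)$ be the lower and the upper limit of $n^{2/s}\Delta_n(A)$. A statement about $Q$ is meant for each of the two.

A cell $B\subseteq E$ with $P(B)>0$ has a mean $m_B\in\Omega$. Its *cost* is $V(B)=\int_BD(x,m_B)\,dP$. Null sets have cost 0. Expanding $D$ gives the standard identity (cf. [2])

$$\int_BD(x,a)\,dP=V(B)+P(B)D(m_B,a)\ge V(B).\tag{2}$$

Passing from a set $O$ to the cells on which its points minimize $D(x,\cdot)$, and from a partition to its means, we obtain

$$\Delta_n(A)=\inf\Big\{\sum_{j=1}^nV(B_j)\ \Big|\ (B_j)\text{ is a Borel partition of }A\Big\}.\tag{3}$$

Empty cells are allowed. The symbols $V^e$, $\Delta_n^e$, $Q^e$ denote the same quantities for $f=\|\cdot\|^2$ and Lebesgue measure $\mathcal L^s$ on bounded subsets of $\mathbb R^s$. Balls $B(x,r)$ are open. We write $a\approx_\kappa b$ if $a\le\kappa b$ and $b\le\kappa a$.

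Section 2 shows that sets of small probability may be discarded. Section 3 proves the limit formula, and Section 4 deals with singular components. Section 5 contains two elementary lemmas and the textbook facts that we use.

## 2 Upper bounds: sets of small probability

Let $\lambda(t)\in[0,\infty]$ be the Lipschitz constant of $f'$ on $\Omega\cap B(0,t)$.

ASSUMPTION H. *At every $x\in E$ the gradient $f'$ is differentiable, and $f''(x)$ is symmetric and positive definite.*

ASSUMPTION T. *There are a distribution $G$ on $\mathbb R^d$ and a $c>1$ such that $\int W\,dP<\infty$, where $W(0)=0$ and, for $x\ne0$,*

$$W(x)=\lambda(c\|x\|)\,\eta(x)^{-2/s},\qquad \eta(x)=\inf_{0<r<\|x\|}\frac{G(B(x,r))}{r^s}.$$

Both follow from the hypotheses of [13, Theorem 2], since $\eta(x)$ is at least the quantity $\eta_{G,s,\|x\|c}(x)$ used there. The continuity of $f''$ required by Assumption B of [13] is not needed. Both assumptions also hold for $\|\cdot\|^2$ and the uniform distribution on a cube in $\mathbb R^s$, with $G$ uniform. By homogeneity, their consequences apply to $Q^e$.

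For $x\in E\setminus\{0\}$ we have $\lambda(c\|x\|)>0$ and $\eta(x)<\infty$. So T implies $\lambda(c\|x\|)<\infty$ and $\eta(x)>0$ for almost every $x\neq0$. From

$$D(x,a)=\int_0^1\langle f'(a)-f'(x+\tau(a-x)),\,a-x\rangle\,d\tau$$

we get

$$D(x,a)\le\tfrac12\lambda(t)\|x-a\|^2\qquad(x,a\in\Omega\cap B(0,t)),\tag{4}$$

$$D(x,a)=\tfrac12(x-a)^\top f''(x)(x-a)+o(\|x-a\|^2)\qquad(x\in E,\ a\to x).\tag{5}$$

THEOREM 1. *Assume H and T, and let $A\subseteq E$ be a Borel set.*

1. *$\overline Q(A)\le\gamma\int_AW\,dP$, where $\gamma$ depends only on $c$ and $s$.*
2. *If $P(B(x,r))/r^s\to\infty$ as $r\to0$ for $P$-a.e. $x\in A$, then $\overline Q(A)=0$.*

PROOF. If $\lambda(t)<\infty$, then $f$ and $f'$ extend continuously to $\overline\Omega\cap B(0,t)$. The inequalities in (2) and (4) persist for $a$ in this set. By (3), these boundary points may also serve as prototypes in an upper bound for $\Delta_n$.

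Let $Y_0=0$, let $Y_1,\dots,Y_n$ be independent with law $G'=(G+P)/2$, and put $R(x)=\min_i\|x-Y_i\|$. Let $\pi$ be the nearest point projection onto $\overline\Omega$, which is 1-Lipschitz. As prototypes take those points $a=\pi(Y_i)$ for which $D(\cdot,a)$ is defined.

Let $x\in A\setminus\{0\}$ with $\lambda(c\|x\|)<\infty$. If $R(x)<(c-1)\|x\|$, some $a=\pi(Y_i)$ satisfies $\|x-a\|\le R(x)$. Otherwise $a=\pi(0)$ satisfies $\|a\|\le\|x\|$ and $\|x-a\|\le\|x\|\le R(x)/(c-1)$. In both cases $\|a\|<c\|x\|$. If $0\in A$, then $0$ is itself a prototype. Hence (4) gives, with $\gamma_0=\max\{1,(c-1)^{-2}\}$,

$$\begin{aligned}n^{2/s}\Delta_{n+1}(A)&\le\gamma_0\int_{A\setminus\{0\}}\lambda(c\|x\|)\;n^{2/s}\,\mathbb E[R(x)^2]\,dP(x)\\&=\gamma_0\int_{A\setminus\{0\}}\lambda(c\|x\|)\int_0^{n^{1/s}\|x\|}2u\big(1-G'(B(x,un^{-1/s}))\big)^n\,du\,dP(x).\end{aligned}$$

The inner integrand is at most $2u\exp(-\eta(x)u^s/2)$, whose integral over $(0,\infty)$ is $\Gamma(1+2/s)(2/\eta(x))^{2/s}$. This proves 1. Under the hypothesis of 2 the inner integrand tends to 0, and dominated convergence applies. □

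COROLLARY 1. *Assume H and T. If $A_j\subseteq A\subseteq E$ are Borel sets with $\overline Q(A\setminus A_j)\to0$, then $Q(A_j)\to Q(A)$. This holds in particular if $P(A\setminus A_j)\to0$.*

PROOF. Let $0<\theta<1$ and $k=\lfloor\theta n\rfloor$. For large $n$,

$$\Delta_n(A_j)\le\Delta_n(A)\le\Delta_{n-k}(A_j)+\Delta_k(A\setminus A_j).$$

Since $n-k$ runs through all large integers,

$$Q(A_j)\le Q(A)\le(1-\theta)^{-2/s}Q(A_j)+\theta^{-2/s}\,\overline Q(A\setminus A_j).$$

Let $j\to\infty$ and then $\theta\to0$. The last assertion follows from part 1 of Theorem 1. □

## 3 The limit formula for regular supports

We normalize the Hausdorff measure $\mathcal H^s$ to agree with $\mathcal L^s$ on $\mathbb R^s$. Let $E$ be regular of dimension $s$; the definition is recalled in Section 5. Write $P=P_{ac}+P_{sing}$ for the Lebesgue decomposition with respect to $\mathcal H^s_{|E}$, and $p$ for the density of $P_{ac}$. For $\mathcal H^s$-a.e. $x\in E$ let $U_x$ be a $d\times s$ matrix whose columns are an orthonormal basis of the tangent space. Put $J(x)=\det(U_x^\top f''(x)U_x)$.

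THEOREM 2. *Let $E$ be regular of dimension $s$, and assume H and T.*

1. *The following limit exists and is finite:*

$$\lim_{n\to\infty}n^{2/s}\Delta_n(f,P_{ac})=\frac{C(s)}2\Big(\int_EJ^{1/(2+s)}p^{s/(2+s)}\,d\mathcal H^s\Big)^{1+2/s}.\tag{6}$$

2. *The sequence $n^{2/s}\Delta_n(f,P)$ has the same limit if and only if $n^{2/s}\Delta_n(f,P_{sing})\to0$.*

In [13] the Hausdorff measure is $c_s^{-1}\mathcal H^s$, where $c_s=\pi^{s/2}2^{-s}/\Gamma(1+s/2)$. With that convention the factor $C(s)/2$ becomes $c_s^{2/s}C(s)/2=\pi C(s)/(8\Gamma(1+s/2)^{2/s})$, and (6) is formula (21) there.

PROOF. Choose a Borel set $E_+\subseteq\{x\in E\mid p(x)>0\}$ with $P_{|E_+}=P_{ac}$. Define a measure $\nu$ on $E_+$ by

$$d\nu=(2^{-s}J)^{1/(2+s)}p^{s/(2+s)}\,d\mathcal H^s.$$

It has the same null sets as $P_{ac}$, and (6) says that $Q(E_+)=C(s)\nu(E_+)^{1+2/s}$.

Call a compact set $K\subseteq E_+$ *tame* if

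- $K$ lies in an $s$-dimensional $C^1$ submanifold whose tangent spaces on $K$ are those of $E$,
- the restrictions of $p$ and $f''$ to $K$ are continuous,
- (5) holds uniformly for $x\in K$.

By fact (R) of Section 5 and the theorems of Lusin and Egorov, countably many tame sets cover $P$-almost all of $E_+$. Here Egorov's theorem is applied to the supremum, over $0<\|a-x\|<1/k$, of the absolute remainder in (5) divided by $\|x-a\|^2$. This supremum is measurable, because $a$ may be restricted to a countable dense set.

By Corollary 1 and monotone convergence, it is therefore enough to prove

$$Q(K)=C(s)\,\nu(K)^{1+2/s}\tag{7}$$

for finite unions $K$ of tame sets with $P(K)>0$. Fix $\kappa>1$.

*Step 1: flattening.* We claim that every point $z$ of a tame set has a relative neighborhood $A$ in that set, and a linear map $L:\mathbb R^d\to\mathbb R^s$ that is bi-Lipschitz on $A$, such that

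$$\mathcal L^s(LB)\approx_\kappa\nu(B)\quad\text{and}\quad V^e(LB)\approx_\kappa V(B)\qquad\text{for all Borel sets }B\subseteq A.\tag{8}$$

Put $U=U_z$, $q(w)=\frac12w^\top f''(z)w$ and $S=\frac12U^\top f''(z)U$. Define

$$L=t\,S^{1/2}U^\top,\qquad\text{where }t>0\text{ is given by }\ t^{s+2}(\det S)^{1/2}=p(z).$$

Let $A$ be the part of the tame set in $B(z,r)$. Write $\sim$ for equality up to a factor that tends to 1 as $r\to0$, uniformly over the points and subsets of $A$.

On a $C^1$ manifold, $x-y=UU^\top(x-y)+o(\|x-y\|)$ as $x,y\to z$. Therefore

$$\|U^\top(x-y)\|\sim\|x-y\|,\qquad \|Lx-Ly\|^2=t^2q(UU^\top(x-y))\sim t^2q(x-y).\tag{9}$$

The first relation gives $\mathcal L^s(LB)\sim t^s(\det S)^{1/2}\,\mathcal H^s(B)$. By the choice of $t$, the factor $t^s(\det S)^{1/2}$ equals both $t^{-2}p(z)$ and the density of $\nu$ at $z$. Thus

$$\mathcal L^s(LB)\sim t^{-2}P(B)\sim\nu(B).\tag{10}$$

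In particular, both costs in (8) vanish if $P(B)=0$. Otherwise $\|x-m_B\|\le2r$ on $B$. Since $q$ is positive definite, tameness gives $D(x,m_B)\sim q(x-m_B)$. Hence

$$\begin{aligned}V(B)\sim\int_Bq(x-m_B)\,dP&=\frac1{2P(B)}\int_B\int_Bq(x-y)\,dP(x)\,dP(y)\\&\sim\frac1{2\mathcal L^s(LB)}\int_{LB}\int_{LB}\|u-w\|^2\,du\,dw=V^e(LB).\end{aligned}$$

The second line uses (9), and (10) for all Borel subsets of $B$; the powers of $t$ cancel. This proves (8) for small $r$.

*Step 2: packing.* By compactness, $K$ has a finite Borel partition $A_1,\dots,A_m$ with maps $L_1,\dots,L_m$ satisfying (8). Put $F_i=L_iA_i$ and

$$v=\sum_{i=1}^m\mathcal L^s(F_i)\approx_\kappa\nu(K),\qquad Z=[0,v^{1/s}]^s.$$

Let $\epsilon>0$, and tile $\mathbb R^s$ by half-open grid cubes of side $v^{1/s}/k$, so that $Z$ contains $k^s$ of them. For large $k$, each $F_i$ differs from a finite union of grid cubes by a set of volume less than $\epsilon$. Counted separately for each $i$, these cubes have total volume less than $v+m\epsilon$. After discarding cubes of total volume less than $m\epsilon$, at most $k^s$ remain. Translate them onto distinct grid cubes of $Z$, each carrying its part of its set $F_i$. Replace these parts by compact subsets, losing a total volume of at most $\epsilon$.

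Pulling the parts back to $K$, we obtain disjoint compact sets $K_1,\dots,K_l\subseteq K$ and injective maps $\psi_j:K_j\to Z$ with disjoint compact images. Each $K_j$ lies in some $A_i$, and $\psi_j$ is $L_i$ followed by a translation. The unions $K^\epsilon=\bigcup K_j$ and $Z^\epsilon=\bigcup\psi_jK_j$ satisfy

$$\mathcal L^s(Z\setminus Z^\epsilon)\le(2m+1)\epsilon,\qquad \nu(K\setminus K^\epsilon)\le\kappa(2m+1)\epsilon.$$

In particular, $P(K\setminus K^\epsilon)\to0$ as $\epsilon\to0$.

*Step 3: comparison.* By Lemma 2, $Q(K^\epsilon)$ may be computed from partitions in which every cell lies in one $K_j$. Likewise, $Q^e(Z^\epsilon)$ may be computed from partitions in which every cell lies in one $\psi_jK_j$. The maps $\psi_j$ put these two classes of partitions in bijection. By (8), they change each cost by a factor of at most $\kappa$. Hence

$$Q(K^\epsilon)\approx_\kappa Q^e(Z^\epsilon).$$

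Let $\epsilon\to0$ and apply Corollary 1 on both sides. With Lemma 1 this gives

$$Q(K)\approx_\kappa Q^e(Z)=C(s)\,v^{1+2/s}.$$

Since $v\approx_\kappa\nu(K)$ and $\kappa>1$ was arbitrary, (7) and (6) follow. The limit is finite by Theorem 1.

For part 2, note that $P_{sing}=P_{|E\setminus E_+}$. If $\overline Q(E\setminus E_+)=0$, then $Q(E)=Q(E_+)$ by Corollary 1. The converse follows from $\Delta_n(f,P)\ge\Delta_n(f,P_{ac})+\Delta_n(f,P_{sing})$. □

## 4 Singular components

COROLLARY 2. *Under the assumptions of Theorem 2, formula (6) holds with $P$ in place of $P_{ac}$ in each of the following cases.*

1. *$P_{sing}$ is carried by countably many bi-Lipschitz images of Borel subsets of $\mathbb R^s$.*
2. *$\mathcal H^s_{|E}$ is locally finite, and $E$ has positive lower $s$-density at $P_{sing}$-a.e. point.*

PROOF. By part 2 of Theorem 1, it suffices to show that $P_{sing}(B(x,r))/r^s\to\infty$ for $P_{sing}$-a.e. $x$. In case 2 this is fact (D) of Section 5, applied to $P_{sing}$ and $\mathcal H^s_{|E}$.

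In case 1, pull $P_{sing}$ back from one of the images to $\mathbb R^s$. Since $P_{sing}$ is carried by an $\mathcal H^s$-null set, the resulting measure is singular to $\mathcal L^s$. By (D) it has infinite density at almost all of its points. Bi-Lipschitz maps preserve this property. □

Case 1 always applies if $s=d$. In particular (1) follows: given a finite moment of order $2+\delta$, Assumption T holds with $dG\propto(1+\|x\|)^{-d(1+\delta/2)}dx$.

A tangent in the sense of [13] requires only positive *upper* density. The following example shows that this is too little. It plays no role in the proofs above.

EXAMPLE 1. Let $d=2$, $s=1$, $f=\|\cdot\|^2$ and $N_k=4^{7^k}$. Generation $k$ consists of $N_k$ squares of side $1/N_k$, and generation 0 tiles $[1,3/2]^2$. Each square of generation $k$ has a concentric closed square of side $N_k^{-4}$, its *core*. The core is tiled by $N_k^6$ squares of generation $k+1$.

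Let $F$ be the set of points that lie in a core of every generation. Let $P$ be the distribution on $F$ that gives mass $1/N_k$ to each core of generation $k$. Since $N_k\cdot N_k^{-4}\to0$, we have $\mathcal H^1(F)=0$.

For every square of generation $k\ge0$, with center $z$, add to $F$ the segment $z+[N_k^{-3},2N_k^{-3}]\times\{0\}$, which lies in that square. The resulting set $E$ is rectifiable and has length at most $\sum N_k^{-2}<\infty$. So $E$ is regular, and $p=0$.

*Tangents.* Let $x\in F$. The segment of the $k$-th generation square containing $x$ lies in $B(x,3N_k^{-3})$. Hence the upper density of $E$ at $x$ is at least $1/6$. This segment has positive distance from $x$, and is seen from $x$ with slope at most $1/N_k$ in absolute value. All other segments of generation $k$ have distance at least $1/(4N_k)$ from $x$. Over all generations, those that meet $B(x,r)$ have total length at most $\sum_{1/N_k<4r}N_k^{-2}\le32r^2$. Thus the horizontal line through $x$ is a tangent to $E$.

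*Integrability.* Let $x\in F$ and $2/N_{k+1}\le r\le2/N_k$. If $r\ge2N_k^{-4}$, then $B(x,r)$ contains a core of generation $k$. Otherwise it contains a row of $\lfloor rN_{k+1}/2\rfloor$ squares of generation $k+1$. In both cases $P(B(x,r))\ge r/4$, so this holds for all $r\le1/2$. Moreover $F\subseteq B(0,2\|x\|)$. Hence Assumption T and the integrability condition of [13] hold with $G=P$ and $c=2$.

*The error.* Let $n=N_k/2$. Any $n$ prototypes miss the interiors of at least half of the squares of generation $k$. The cores of these squares have distance at least $1/(4N_k)$ from all prototypes. Therefore $\Delta_n(f,P)\ge1/(32N_k^2)$, and

$$\limsup_{n\to\infty}n^2\Delta_n(f,P)\ge1/128,$$

although the right side of (6) is 0.

## 5 Auxiliary results

The first lemma is the classical scaling argument that defines the constant (see [7]).

LEMMA 1. *There is a constant $C(s)\in(0,\infty)$ such that $Q^e(Z)=C(s)v^{1+2/s}$ for every cube $Z\subseteq\mathbb R^s$ of volume $v$.*

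PROOF. Let $e_n=\Delta_n^e([0,1]^s)$. Scaling gives $\Delta_n^e(Z)=v^{1+2/s}e_n$. Division into $k^s$ subcubes then gives $e_{k^sm}\le k^{-2}e_m$. Taking $k=\lfloor(n/m)^{1/s}\rfloor$ yields $\limsup n^{2/s}e_n\le m^{2/s}e_m$ for every $m$. So $n^{2/s}e_n$ converges to its infimum. The infimum is positive, because $n$ balls of radius $n^{-1/s}/4$ cover at most half of the unit cube. □

LEMMA 2. *Assume H, and let $K$ be the union of disjoint compact sets $K_1,\dots,K_l\subseteq E$. Let $\Delta_n^*(K)$ be the infimum in (3) over partitions in which every cell lies in one $K_j$. Then there is an $N$ such that for all $n$*

$$\Delta^*_{n+N}(K)\le\Delta_n(K)\le\Delta_n^*(K).$$

*In particular, $Q(K)$ is unchanged if $\Delta_n$ is replaced by $\Delta_n^*$.*

PROOF. Only the first inequality needs proof. Put $g(x,y)=f(x)+f(y)-2f(\frac{x+y}2)$. For distinct $x,y\in E$ we have $g(x,y)>0$, since otherwise $f$ would be affine on $[x,y]$, contrary to H. By compactness there is a $\delta>0$ with $g(x,y)\ge2\delta$ whenever $x$ and $y$ lie in different sets $K_j$. For every $a\in\Omega$,

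$$D(x,a)+D(y,a)=g(x,y)+2D\big(\tfrac{x+y}2,a\big)\ge g(x,y).$$

So the relatively open set $\{x\in K\mid D(x,a)<\delta\}$ lies in one $K_j$. It contains $a$ if $a\in K$. Hence finitely many of these sets, belonging to $a_1,\dots,a_N$, cover $K$.

Add $a_1,\dots,a_N$ to any set of $n$ prototypes. The error does not increase. Every $x\in K$ now has a minimizing prototype $a$ with $D(x,a)<\delta$, so every cell lies in one $K_j$. The claim follows from (2). □

We finally recall the notions from geometric measure theory. The upper and the lower $s$-density of $E$ at $x$ are the upper and the lower limit, as $r\to0$, of $\mathcal H^s(E\cap B(x,r))$ divided by the volume of an $s$-dimensional ball of radius $r$. The set $E$ is *regular* of dimension $s$ if both equal 1 at $\mathcal H^s$-a.e. $x\in E$. Then $E$ has finite measure near almost all of its points, so $\mathcal H^s_{|E}$ is $\sigma$-finite.

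An $s$-plane $\theta$ through $x$ is a *tangent* to $E$ if the upper density at $x$ is positive and, for every $\epsilon>0$,

$$\mathcal H^s\big(\{y\in E\cap B(x,r)\mid\operatorname{dist}(y,\theta)>\epsilon\|y-x\|\}\big)=o(r^s).$$

We use two standard facts from Mattila [11].

**(R)** A regular Borel set $E$ of dimension $s$ is covered, up to an $\mathcal H^s$-null set, by countably many $s$-dimensional $C^1$ submanifolds $M_i$. At $\mathcal H^s$-a.e. point of $E\cap M_i$, the tangent of $E$ is that of $M_i$. Conversely, a Borel set of finite $\mathcal H^s$-measure with such a cover is regular. (Theorems 17.6, 15.21 and 6.2, applied in balls in which $E$ has finite measure.)

**(D)** If $\mu$ and $\mu'$ are mutually singular, locally finite Borel measures on a Euclidean space, then $\mu'(B(x,r))/\mu(B(x,r))\to0$ as $r\to0$ for $\mu$-a.e. $x$. (Theorem 2.12.)
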